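\documentclass[orivec]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\DontPrintSemicolon

\newcommand{\RSM}{\mathcal{R}}
\newcommand{\Aut}{\mathcal{C}}
\newcommand{\Work}{\mathcal{A}}
\newcommand{\Out}{\mathcal{C}_{\mathit{post}^*}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\In}{\mathit{In}}
\newcommand{\En}{\mathit{En}}
\newcommand{\Ex}{\mathit{Ex}}
\newcommand{\Call}{\mathit{Call}}
\newcommand{\Ret}{\mathit{Ret}}
\newcommand{\WL}{\mathsf{WL}}
\newcommand{\ConfDist}{\mathtt{ConfDist}}
\newcommand{\zero}{\overline{0}}
\newcommand{\one}{\overline{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sleq}{\sqsubseteq}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\tr}[1]{\xrightarrow{#1}}
\newcommand{\fr}[1]{\widehat{#1}}
\newcommand{\myparagraph}[1]{\smallskip\noindent{\bf #1}}

\begin{document}

\title{A Short Proof of the Configuration Distance Theorem for
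Weighted Recursive State Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Recursive state machines (RSMs) weighted over an idempotent semiring of finite
height are a model for interprocedural dataflow analysis. Chatterjee, Kragl,
Mishra and Pavlogiannis gave an algorithm that turns a unit-weight automaton for
a set of source configurations into a weighted automaton for the distances to
all configurations.

We give a short proof of their theorem. We place the machine and the automaton
in one graph, where every update of the algorithm adds a shortcut for an
existing path. Distances in this graph never change, and at termination the
edges of the machine are redundant. No invariants about summaries or individual
runs are needed. Counting the shortcuts also lowers the dependence of the time
bound on the number of marks (copies of a node in the input automaton) from
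cubic to quadratic. The proof applies to the original algorithm when the input
has no $\eps$-transitions between distinct copies of an entry node. The original
algorithm can fail on such transitions, and one more rule handles them within
the same bound.
\end{abstract}

\section{Introduction}

\myparagraph{Interprocedural analysis.}
The analysis of a program with procedures has to combine the effects of all
executions in which returns match calls. Recursive state machines
(RSMs)~\cite{Alur} describe these executions, and weights from a semiring
describe their effects. Boolean weights give reachability, and semirings of
transfer functions give distributive dataflow analyses~\cite{RHS,RSJM}.
Throughout, the semiring is idempotent and has finite height $H$.

\myparagraph{Problem considered.}
The \emph{configuration distance} from a set $R$ of configurations to a
configuration $c$ is the semiring sum of the weights of all computations from
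$R$ to $c$. The input is a finite automaton for $R$ whose transitions have unit
weight. The output is a weighted automaton that assigns to every configuration
its distance. A state of such an automaton is a node of the RSM together with a
\emph{mark}, which distinguishes copies of the same node.

\myparagraph{Previous results.}
Reps, Schwoon, Jha and Melski~\cite{RSJM} solved this problem for weighted
pushdown systems. Chatterjee, Kragl, Mishra and
Pavlogiannis~\cite[Theorem~1]{CKMP} obtained a better bound for RSMs with their
algorithm $\ConfDist$, which stores entry-to-exit summaries. Their bound is
shown in Table~\ref{tab:bounds}. They prove completeness by an induction on
computations that follows the order of worklist operations. For soundness they
maintain three interdependent invariants, which attach sets of computations to
summaries and to two kinds of runs.

\begin{table}[t]
\centering
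\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Existing &
$H\cdot(|\RSM|\cdot\theta_e\cdot\kappa^2+|\Call|\cdot\theta_e\cdot\theta_x\cdot\kappa^3)$ &
\cite[Theorem~1]{CKMP}\\
\hline
This paper &
$H\cdot(|\RSM|\cdot\theta_e\cdot\kappa^2+|\Call|\cdot\theta_e\cdot\theta_x\cdot\kappa^2)$ &
Theorem~\ref{thm:main}\\
\hline
\end{tabular}
\smallskip
\caption{Time bounds, up to constant factors, for an RSM $\RSM$ with $|\Call|$
call nodes and at most $\theta_e$ entries and $\theta_x$ exits per module, and a
unit-weight input automaton with $\kappa$ marks.}
\label{tab:bounds}
\end{table}

\myparagraph{Our contributions.}
In this setting we obtain the following.
\begin{enumerate}
\item \emph{A short proof.} We prove the theorem of~\cite{CKMP} from the
definitions, by showing that a single quantity is unchanged throughout the
algorithm.
\item \emph{Running time.} The factor $\kappa^3$ in the bound can be replaced by
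$\kappa^2$.
\item \emph{Mark changes.} The definition in~\cite{CKMP} admits
$\eps$-transitions between distinct copies of an entry node, and $\ConfDist$ can
miss computations when they occur (Remark~\ref{rem:marks}). We add one rule for
them. On all other inputs the algorithm we analyze is $\ConfDist$ itself.
\end{enumerate}

\myparagraph{Technical contribution.}
An automaton read backwards is a machine that pushes a stack. We join this
machine to the RSM, and keep the two joined while the automaton is updated. The
proof then consists of three observations about distances in the combined graph.
\begin{itemize}
\item Initially they are the configuration distances.
\item An update adds a shortcut for an existing path, so it preserves them.
\item At the end every RSM edge can be bypassed, so they are the weights
assigned by the automaton alone.
\end{itemize}
For unweighted systems this pattern goes back to Benois~\cite{Benois}, and its
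closest form is the cut-elimination argument of Dowek and Jiang~\cite{DJ} (see
Section~\ref{sec:related}). Our part is a weighted graph in which every update
of $\ConfDist$, including the update of a summary, is such a shortcut.

\medskip\noindent
The proofs are given in full in Appendix~\ref{app:proofs} and use no external
result.

\section{Preliminaries}

We recall the model of~\cite{CKMP}.

\myparagraph{Semirings.}
In an \emph{idempotent semiring} $\tup{D,\oplus,\otimes,\zero,\one}$, the
\emph{combine} $\oplus$ is associative, commutative and idempotent with neutral
element $\zero$. The product $\otimes$ is associative with neutral element
$\one\neq\zero$, distributes over $\oplus$ on both sides, and is annihilated by
$\zero$. We write $a\sleq b$ if $a\oplus b=a$. In this partial order $\zero$ is
the greatest element, $a\oplus b$ is the greatest lower bound of $a$ and $b$,
and $\otimes$ is monotone. We assume finite \emph{height} $H$, so a value can
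strictly decrease at most $H$ times. Hence for every $X\subseteq D$ there is a
minimal element among the combines of finite subsets of $X$. It is the greatest
lower bound of $X$, written $\bigoplus X$. Semiring operations and equality
tests take unit time.

\myparagraph{Recursive state machines.}
An RSM $\RSM$ is a finite collection of \emph{modules}. Each module has finitely
many \emph{boxes}, and each box \emph{calls} a module. The finitely many
\emph{nodes} of a module are divided into internal, entry, exit, call and return
nodes. The call nodes are the pairs $\tup{b,e}$ and the return nodes are the
pairs $\tup{b,x}$, where $b$ is a box of the module, and $e$ is an entry and $x$
an exit of the module that $b$ calls. Over all modules, we denote the five sets
by $\In,\En,\Ex,\Call,\Ret$ and their union by $N$. The transition relation
\[
\delta\subseteq(\In\cup\En\cup\Ret)\times(\In\cup\Ex\cup\Call)
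\]
joins nodes of the same module. Its weights are given by $w:\delta\to D$, and
transitions into exits have weight $\one$. We put $|\RSM|=\max(|N|,|\delta|)$,
and write $\theta_e$ and $\theta_x$ for the largest numbers of entries and of
exits in a module.

\myparagraph{Configurations and computations.}
A \emph{configuration} $\tup{u,S}$ consists of a node $u\in\In\cup\En\cup\Ret$
and a possibly empty stack of boxes $S=b_1\dots b_r$, where $b_1$ calls the
module of $u$ and $b_{i+1}$ calls the module containing $b_i$. There are three
kinds of steps:
\[
\begin{array}{l@{\qquad}l}
\tup{u,S}\Rightarrow\tup{u',S} & \text{for }\tup{u,u'}\in\delta,\ u'\in\In,\\
\tup{u,S}\Rightarrow\tup{e,bS} & \text{for }\tup{u,\tup{b,e}}\in\delta,\ \tup{b,e}\in\Call,\\
\tup{u,bS}\Rightarrow\tup{\tup{b,x},S} & \text{for }\tup{u,x}\in\delta,\ x\in\Ex.
\end{array}
\]
A step has the weight of the transition it uses. A \emph{computation} is a
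possibly empty sequence of consecutive steps, and its weight is the product of
their weights from first to last. The \emph{configuration distance} $d(R,c)$ is
the combine of the weights of all computations from a member of $R$ to $c$.

\section{Configuration Distance Algorithm}\label{sec:algorithm}

Section~\ref{sec:automata} defines the automata that serve as input and output.
Section~\ref{sec:finite} describes the algorithm in terms of shortcuts and
analyzes it.

\subsection{Configuration Automata}\label{sec:automata}

\myparagraph{States and transitions.}
An \emph{$\RSM$-automaton} $\Aut$ has finitely many states $\tup{u,m}$, where
$u\in\In\cup\En\cup\Ret$ and $m$ is a mark. A state with $u\in\En$ is an
\emph{entry state}. Some states are initial, and some entry states are final.
Each transition $t$ has a weight $\ell(t)\in D$, ends in an entry state, and has
one of two forms.
\begin{itemize}
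\item A \emph{box transition} $p\tr{b}q$ leads from an entry state of the module
that $b$ calls to an entry state of the module containing $b$.
\item An \emph{$\eps$-transition} $p\tr{\eps}q$ stays within a module. If $p$ is
an entry state, then $p$ and $q$ have the same node.
\end{itemize}
Every entry state $q$ has a \emph{loop} $q\tr{\eps}q$ of weight $\one$. Any
other $\eps$-transition between entry states is called a \emph{mark change}.

\myparagraph{Runs.}
A \emph{run} $\lambda=t_1\dots t_n$ is a possibly empty sequence of consecutive
transitions. Its label is the concatenation of their labels, and its weight is
the reversed product $\ell(\lambda)=\ell(t_n)\otimes\dots\otimes\ell(t_1)$. A
run with label $S$ from an initial state with node $u$ to a final state is an
\emph{accepting run for} $\tup{u,S}$. The form of the transitions ensures that
$\tup{u,S}$ is a configuration. We write $\Aut(c)$ for the combine of the
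weights of the accepting runs for $c$, and
$\lang(\Aut)=\{c\mid\Aut(c)\neq\zero\}$.

\subsection{Algorithm for Finite-Height Semirings}\label{sec:finite}

As in~\cite{CKMP}, the input is an $\RSM$-automaton $\Aut$ in which all
transitions have weight $\one$. Let $\kappa$ be its number of marks. We may
assume that $\Aut$ has a final state, since otherwise all distances are $\zero$.
In particular $\kappa,\theta_e\geq1$.

\myparagraph{Preprocessing.}
We take an unused mark and add a \emph{fresh} state $\fr{u}$ with this mark for
every node $u\notin\Call$, exits included. Fresh states are initial and not
final, and fresh entry states receive their loops. We then add the following
transitions with weight $\zero$:
\begin{itemize}
\item $\fr{u}\tr{\eps}q$, for $u\in\In\cup\Ret\cup\Ex$ and every entry state $q$
of the module of $u$;
\item $\fr{e}\tr{b}q$, for $\tup{b,e}\in\Call$ and every entry state $q$ of the
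module containing $b$.
\end{itemize}
The result is the working automaton $\Work$. From here on only its weights
change. A transition $\fr{x}\tr{\eps}q$ with $x\in\Ex$ is called a
\emph{summary}.

\myparagraph{Shortcuts.}
A \emph{shortcut} has a \emph{premise} $\lambda$, which is a run of one or two
transitions, a \emph{target} transition, and a \emph{value} computed from the
current weights. Table~\ref{tab:shortcuts} lists all shortcuts. Every target is
one of the transitions added with weight $\zero$. A shortcut is
\emph{satisfied} if the weight of its target is $\sleq$ its value.
Algorithm~\ref{alg:main} lowers weights until all shortcuts are satisfied.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|l|l|l|l|}
\hline
 & Premise $\lambda$ & Condition & Target & Value\\
\hline\hline
(a) & $p\tr{\eps}q$ & $\tup{u,u'}\in\delta$, $u'\in\In\cup\Ex$ &
$\fr{u'}\tr{\eps}q$ & $\ell(\lambda)\otimes w(u,u')$\\
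(b) & $p\tr{\eps}q$ & $\tup{u,\tup{b,e}}\in\delta$, $\tup{b,e}\in\Call$ &
$\fr{e}\tr{b}q$ & $\ell(\lambda)\otimes w(u,\tup{b,e})$\\
(c) & $\fr{x}\tr{\eps}q'\tr{b}q$ & $x\in\Ex$ &
$\fr{\tup{b,x}}\tr{\eps}q$ & $\ell(\lambda)$\\
(d) & $\fr{x}\tr{\eps}q'\tr{\eps}q$ & $x\in\Ex$, $q'\neq q$ &
$\fr{x}\tr{\eps}q$ & $\ell(\lambda)$\\
\hline
\end{tabular}
\smallskip
\caption{The shortcuts. In (a) and (b), $p$ is an initial state with node $u$.}
\label{tab:shortcuts}
\end{table}

\begin{algorithm}[t]\small
\caption{$\ConfDist$, extended to mark changes}\label{alg:main}
\SetKwProg{Proc}{Procedure}{}{}
preprocess $\Aut$ to obtain $\Work$\;
$\WL:=$ the $\eps$-transitions of weight $\one$ that leave an initial
state\;\label{line:init}
\lWhile{$\WL\neq\emptyset$}{extract some $t$ from $\WL$ and call $\mathtt{Scan}(t)$}
\Return $\Out:=\Work$ without the exit states and the summaries\;
\BlankLine
\Proc{$\mathtt{Scan}(t)$}{
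  \ForEach{shortcut whose premise contains $t$}{
    call $\mathtt{Relax}$ on its target and its current value\;
  }
}
\Proc{$\mathtt{Relax}(t,v)$}{
  \If{$\ell(t)\oplus v\neq\ell(t)$}{
    $\ell(t):=\ell(t)\oplus v$\;\label{line:update}
    \leIf{$t$ is a summary}{$\mathtt{Scan}(t)$}{add $t$ to $\WL$}
  }
}
\end{algorithm}

\myparagraph{Relation to $\ConfDist$.}
If $\Aut$ has no mark changes, then there are no shortcuts of type~(d), and
Algorithm~\ref{alg:main} is Algorithm~1 of~\cite{CKMP} in different notation.
The table entry $\mathsf{sum}(q,x)$ used there is our
$\ell(\fr{x}\tr{\eps}q)$. Scanning an $\eps$-transition from $\WL$ performs the
three loops over internal, call and exit transitions. Scanning a summary
performs the loop nested in the exit case. Scanning a box transition performs
the loop that applies stored summaries. The one remaining instruction, which
enqueues the loop of a called entry, is discussed in Remark~\ref{rem:lazy}.

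\myparagraph{Correctness.}
The following is all that we need to know about the worklist.

\begin{proposition}\label{prop:worklist}
Algorithm~\ref{alg:main} scans each transition at most $H+1$ times, and it
terminates with all shortcuts satisfied.
\end{proposition}

We now define the \emph{combined graph}, which is used only in the analysis. Its
vertices are the pairs $(p,S)$ of a state of $\Work$ and an arbitrary word of
boxes. For every $S$, each transition $t=p\tr{\sigma}q$ gives an
\emph{automaton edge}
\[
(q,S)\to(p,\sigma S)\qquad\text{of weight }\ell(t).
\]
For every $S$ there are also the following \emph{machine edges}, where $p$ is
any initial state and $u$ is its node:
\[
\begin{array}{l@{\quad}l@{\quad}l}
(p,S)\leadsto(\fr{u'},S) & \text{of weight }w(u,u')
  & \text{for }\tup{u,u'}\in\delta,\ u'\in\In\cup\Ex,\\
(p,S)\leadsto(\fr{e},bS) & \text{of weight }w(u,\tup{b,e})
  & \text{for }\tup{u,\tup{b,e}}\in\delta,\ \tup{b,e}\in\Call,\\
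(\fr{x},bS)\leadsto(\fr{\tup{b,x}},S) & \text{of weight }\one
  & \text{for }\tup{b,x}\in\Ret.
\end{array}
\]
Parallel edges are kept distinct. Paths may repeat edges, and their weights are
multiplied from first edge to last. Thus a path of automaton edges from
$(q,\eps)$ to $(p,S)$ is a run from $p$ to $q$ with label $S$, read backwards,
and the two have the same weight.

For a configuration $c=\tup{u,S}$, a \emph{$c$-path} leads from some $(f,\eps)$
with $f$ final to some $(p,S)$ with $p$ an initial state with node $u$. Let
$\Delta(c)$ be the combine of the current weights of all $c$-paths.

The name ``shortcut'' is explained by the following paths. For each shortcut and
each $S$, its \emph{detour} is
\[
\begin{array}{l@{\qquad}l}
\text{(a)} & (q,S)\to(p,S)\leadsto(\fr{u'},S),\\
\text{(b)} & (q,S)\to(p,S)\leadsto(\fr{e},bS),\\
\text{(c)} & (q,S)\to(q',bS)\to(\fr{x},bS)\leadsto(\fr{\tup{b,x}},S),\\
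\text{(d)} & (q,S)\to(q',S)\to(\fr{x},S),
\end{array}
\]
where the automaton edges traverse the premise backwards. Comparison with
Table~\ref{tab:shortcuts} shows:
\begin{equation}\label{eq:detour}
\parbox{0.85\linewidth}{A detour has the same endpoints as the edge of the
target that starts at $(q,S)$, and its weight is the value of the shortcut.}
\end{equation}

The three lemmas below hold for every configuration $c$. The first holds because
a path initially builds a source configuration and then runs the RSM. The second
replaces edges by detours, and the third replaces detours by edges.

\begin{lemma}[Initialization]\label{lem:init}
After preprocessing, $\Delta(c)=d(\lang(\Aut),c)$.
\end{lemma}

\begin{lemma}[Invariance]\label{lem:inv}
An update in line~\ref{line:update} does not change $\Delta(c)$.
\end{lemma}

\begin{lemma}[Elimination]\label{lem:elim}
If all shortcuts are satisfied, then $\Delta(c)=\Work(c)$.
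\end{lemma}

\myparagraph{Complexity.}
By Proposition~\ref{prop:worklist} each shortcut is evaluated $O(H)$ times, so
it suffices to count transitions and shortcuts.

\begin{lemma}[Complexity]\label{lem:time}
The automaton $\Work$ has $O(|\RSM|\cdot\theta_e\cdot\kappa^2)$ transitions, and
Algorithm~\ref{alg:main} takes
$O(H\cdot\kappa^2\cdot(|\RSM|\cdot\theta_e+|\Call|\cdot\theta_e\cdot\theta_x))$
time.
\end{lemma}

No transition enters an exit state, and no configuration has an exit as its
node. Removing the exit states therefore leaves an $\RSM$-automaton with
$\Out(c)=\Work(c)$. Proposition~\ref{prop:worklist} and the lemmas give
\[
d(\lang(\Aut),c)=\Delta_{\mathrm{start}}(c)=\Delta_{\mathrm{end}}(c)=\Out(c),
\]
and with it the main theorem.

\begin{theorem}\label{thm:main}
Let $\RSM$ be an RSM over an idempotent semiring of finite height $H$, and let
$\Aut$ be an $\RSM$-automaton with $\kappa$ marks and all weights $\one$. In time
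\[
O\bigl(H\cdot\kappa^2\cdot(|\RSM|\cdot\theta_e+|\Call|\cdot\theta_e\cdot\theta_x)\bigr),
\]
Algorithm~\ref{alg:main} builds an $\RSM$-automaton $\Out$ with $\kappa+1$ marks
that satisfies $\Out(c)=d(\lang(\Aut),c)$ for all configurations $c$. If $\Aut$
has no mark changes, the same holds for the original algorithm $\ConfDist$.
\end{theorem}

\begin{remark}[Mark changes]\label{rem:marks}
Shortcuts of type~(d) cannot be omitted in general. Take one module with an
entry $e$, an exit $x$, a box $b$ that calls the module itself, and the single
transition $\tup{e,x}$. Let $\Aut$ consist of
$q_1\tr{\eps}q_2\tr{\eps}q_3\tr{b}q_4$ and the loops, where $q_i=\tup{e,i}$,
only $q_1$ is initial, and only $q_4$ is final. Then $\tup{e,b}\in\lang(\Aut)$,
so $\tup{\tup{b,x},\eps}$ has distance $\one$. Without~(d) the summary
$\fr{x}\tr{\eps}q_3$ keeps weight $\zero$, and this configuration receives
weight $\zero$. The definition in~\cite{CKMP} permits this input, but the normal
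form for runs in~\cite[Proposition~2]{CKMP} tacitly excludes it.
\end{remark}

\begin{remark}[Loops on demand]\label{rem:lazy}
When $\ConfDist$ processes a call to $e$, it enqueues the loop of $\fr{e}$
unless this was done earlier. As fresh states are initial, line~\ref{line:init}
has already done so. One may instead omit these loops from line~\ref{line:init}
and enqueue them on the first call. Theorem~\ref{thm:main} also holds for this
variant, as shown at the end of Appendix~\ref{app:proofs}.
\end{remark}

\begin{remark}[Comparison with existing work]
In~\cite{CKMP}, one soundness invariant has to be checked against the summary
update and two more against each of four relaxations. One of these cases is
written out there. Lemma~\ref{lem:inv} replaces all of them by one use of
distributivity. The invariants are needed in that proof because a box transition
can occur in the middle of a run, so one must know which computations the two
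parts of the run represent. In the combined graph a detour can replace its edge
wherever the edge occurs, and the question does not arise.
Lemma~\ref{lem:elim} plays the role of completeness. It concerns only the final
weights, so the order of updates does not enter.
\end{remark}

\section{Related Work}\label{sec:related}

\myparagraph{Unweighted setting.}
Saturating an automaton with shortcuts for cancelling pairs of letters is due to
Benois~\cite{Benois}. Saturation was developed for pushdown systems
in~\cite{Caucal,BEM,FWW}; see the survey~\cite{CH}. Dowek and Jiang~\cite{DJ}
treat automata as special alternating pushdown systems, saturate with derivable
rules, and remove all other rules by cut elimination. Our Lemmas~\ref{lem:inv}
and~\ref{lem:elim} are weighted counterparts of their Lemma~3 and their
Lemmas~4 and~5, respectively. Their paper treats neither weights nor the
parameters of RSMs.

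\myparagraph{Weighted setting.}
Reps et al.~\cite{RSJM} describe families of pushdown computations by a grammar
and evaluate it in the semiring. K\"uhnrich et al.~\cite{KSSK} use equations for
the computations that pop a symbol. Terepeta et al.~\cite{TNN} generate
constraints during saturation and compare their least solution with sums over
paths. Simulating the \emph{input} automaton by pushdown rules, as in
Lemma~\ref{lem:init}, is standard in these works; see in
particular~\cite[Section~5.2]{TNN}. They go on to relate each computed weight to
a family of computations. We avoid that step by keeping the \emph{current}
automaton in the graph. The algorithm and its use of summaries are
from~\cite{CKMP}, building on~\cite{RHS,Alur}, and we know of no other proof of
its bound. Measuring running time by counting rule instances is a familiar
method~\cite{McAllester}.

\section{Conclusion}

For RSMs over idempotent semirings of finite height and unit-weight input
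automata, the configuration distance theorem follows from the fact that
shortcuts preserve distances. The same list of shortcuts describes the
algorithm, proves it correct, and gives a time bound that is quadratic in the
number of marks.

\appendix
\section{Proofs of Section~\ref{sec:algorithm}}\label{app:proofs}

\myparagraph{Proof of Proposition~\ref{prop:worklist} (Worklist).}
Every scan of $t$ is caused by line~\ref{line:init} or by a strict decrease of
$\ell(t)$. This gives at most $H+1$ scans of $t$, and hence termination.

Fix a shortcut whose final value is not $\zero$; the others are trivially
satisfied. If a weight in its premise ever changes, the last such change causes
a scan of the changed transition. Otherwise the first transition of the premise
has weight $\one$ from the start, and it is scanned because of
line~\ref{line:init}. In both cases the target is relaxed with the final value,
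and its weight never increases afterwards.\qed

\medskip
\myparagraph{Proof of Lemma~\ref{lem:init} (Initialization).}
The transitions added in preprocessing have weight $\zero$ or are loops of
weight $\one$, so we may ignore their edges. The remaining automaton edges join
states of $\Aut$, whereas every machine edge ends in a fresh state. A $c$-path
therefore consists of automaton edges followed by machine edges, and either part
may be empty.

The first part ends at an initial state, because machine edges start and
$c$-paths end at initial states. So it is a reversed accepting run of $\Aut$, of
weight $\one$, for some $c_0\in\lang(\Aut)$. With the marks erased, the second
part is a computation from $c_0$ to $c$ of the same weight, in which each return
step is split in two at the exit node. Conversely, any computation from some
$c_0\in\lang(\Aut)$ to $c$ gives such a path when it is preceded by a reversed
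accepting run for $c_0$. Hence $\Delta(c)$ and $d(\lang(\Aut),c)$ combine the
same set of weights.\qed

\medskip
\myparagraph{Proof of Lemma~\ref{lem:inv} (Invariance).}
Let $t$ be the updated transition. Weights only decrease, so
$\Delta_{\mathrm{new}}(c)\sleq\Delta_{\mathrm{old}}(c)$.
By~\eqref{eq:detour}, the new weight of each edge of $t$ is the combine of its
old weight and the old weight of a detour with the same endpoints. By
distributivity, the new weight of a $c$-path is then the combine of the old
weights of finitely many $c$-paths, obtained by keeping or rerouting each use
of $t$. Thus $\Delta_{\mathrm{old}}(c)\sleq\Delta_{\mathrm{new}}(c)$.\qed

\medskip
\myparagraph{Proof of Lemma~\ref{lem:elim} (Elimination).}
The $c$-paths without machine edges are the reversed accepting runs for $c$, so
$\Delta(c)\sleq\Work(c)$. For the converse it suffices, by induction, to remove
one machine edge from a $c$-path without increasing its weight. Since all
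shortcuts are satisfied, \eqref{eq:detour} lets us replace any detour by the
edge of its target without increasing the weight. So we only have to make the
first machine edge the end of a detour. Let this edge start at $(p,S)$. The part
of the path before it is the reversal of a run $\rho$ with label $S$ from $p$ to
a final state.

Suppose that the edge does not pop. If $p$ is an entry state, put its loop in
front of $\rho$. Otherwise $p$ is not final and only $\eps$-transitions leave
it. In both cases $\rho$ now starts with an $\eps$-transition, which forms a
detour (a) or~(b) with the machine edge.

Suppose that the edge pops $b$, so that $p=\fr{x}$ and $S$ starts with $b$. Then
$\rho$ starts with
\[
\fr{x}\tr{\eps}q_0\tr{\eps}\cdots\tr{\eps}q_j\tr{b}q\qquad(j\geq0).
\]
If $j>0$, we lower $j$ by one: delete $q_0\tr{\eps}q_1$ if it is a loop, and
otherwise replace the first two transitions, which give a detour~(d), by their
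target. Once $j=0$, the first two transitions form a detour~(c) with the machine
edge.\qed

\medskip
\myparagraph{Proof of Lemma~\ref{lem:time} (Complexity).}
Put $K=\kappa+1$. A node has at most $K$ states, and a module has at most
$\theta_eK$ entry states. So there are at most $|N|\theta_eK^2$
$\eps$-transitions and at most $|\Call|\theta_eK^2$ box transitions. The
shortcuts are counted by the data that determine them:
\[
\begin{array}{l@{\quad}l@{\quad}l}
\text{(a), (b)} & \text{an element of $\delta$, the mark of $p$, and $q$:}
  & \leq|\delta|\,\theta_eK^2,\\
\text{(c)} & \text{a box transition and an exit of the called module:}
  & \leq|\Call|\,\theta_e\theta_xK^2,\\
\text{(d)} & \text{an exit, the state $q'$, and the mark of $q$:}
  & \leq|\Ex|\,\theta_eK^2.
\end{array}
\]
With adjacency lists, and with the weights of each module stored in arrays,
preprocessing is linear in these counts, and a scan takes constant time plus
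constant time per evaluated shortcut. A nested scan is charged to its own
transition. A premise has at most two transitions, so by
Proposition~\ref{prop:worklist} each shortcut is evaluated at most $2(H+1)$
times. The bound follows from $|N|,|\delta|\leq|\RSM|$ and $K\leq2\kappa$.\qed

\medskip
\myparagraph{Proof of Remark~\ref{rem:lazy} (Loops on demand).}
Lemmas~\ref{lem:init}, \ref{lem:inv} and~\ref{lem:time} are unaffected. The
proof of Proposition~\ref{prop:worklist} shows that all shortcuts are satisfied,
except possibly those whose premise is a fresh loop that was never enqueued. In
the proof of Lemma~\ref{lem:elim} we may restrict attention to paths of weight
other than $\zero$, and the replacements preserve this property. That proof uses
the loop of $\fr{e}$ as a premise only when $\rho$ starts at $\fr{e}$. This state
is not final and has no mark changes, so $\rho$ leaves it by a box transition of
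weight other than $\zero$. That transition was updated by a call to $e$, so the
loop was enqueued.\qed

\end{document}
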